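# A smoothing Newton method for NCP with a continuous $P_0$-function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous $P_0$-function on $\mathbb R^n$ is the uniform limit of a smooth one-parameter family of maps whose Jacobians are $P$-matrices. This removes the differentiability assumption from the global convergence theory of the smoothing Newton method for nonlinear complementarity problems. Given such a family, the method is deterministic and uses one linear system and one line search per iteration. For every continuous $P_0$-function and every starting point, the residual tends to zero and all accumulation points are solutions. The iterates are bounded if the solution set is nonempty and bounded. For continuous $P_*$-functions and one choice of a parameter, they are bounded exactly when a solution exists. For another choice, convergence is superlinear if the function is $C^1$ near a nonsingular accumulation point. The family is obtained by an existence proof, which gives no bound on the cost of evaluating it.

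*AMS Mathematics Subject Classification:* 65K05, 90C33, 41A29.

*Key words and phrases:* Nonlinear complementarity problem, smoothing Newton method, continuous $P_0$-function, shape-preserving approximation, global convergence.

## 1. Introduction

Given a continuous map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
We denote its solution set by $S$.

Smoothing Newton methods replace (1) by smooth equations depending on a parameter $\mu$, which is driven to zero. Zhu and Hao [1] based such a method on the functions
$$\phi_\theta(\mu,a,b)=(1+\mu)(a+b)-\sqrt{\theta(1-\mu)^2(a-b)^2+(1-\theta)[(a+\mu b)^2+(b+\mu a)^2]+2\mu^2}, \tag{2}$$
where $\theta\in[0,1]$. Their main result [1, Theorem 4.4] states that, for a continuously differentiable $P_0$-function, the iterates are bounded and their accumulation points solve (1). The boundedness assertion needs a further hypothesis, because $S$ may be empty (Example 6.1).

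The usual hypothesis is that $S$ is nonempty and bounded; see Qi, Sun and Zhou [3], Sun [4], and Huang, Han and Chen [5]. Sun [4] also showed that solvability suffices for monotone Lipschitz functions. Huang, Qi and Sun [6] refined the theory for linear problems. All these results assume that $F$ is continuously differentiable.

Less is known without differentiability. Fischer [7] treated monotone locally Lipschitz functions. Gowda and Tawhid [8] and Ravindran and Gowda [9] studied smoothing and regularization trajectories for continuous $P_0$-functions, but Newton's method cannot be applied to the perturbed equations when $F$ has no derivative. Homotopy methods [10] and simplicial methods [11] handle nonsmooth maps by curve tracking or pivoting, rather than by damped Newton steps.

The natural remedy is to smooth $F$ itself. However, the Newton matrices are nonsingular because of the $P_0$-property, and convolution, the standard smoothing device [12], can destroy this property. It can even produce singular Newton matrices for a piecewise linear $P_0$-function of two variables (Example 6.2). Smoothings that preserve the property are known for maps of special form [3, 8]. To our knowledge, none was known for general $P_0$-functions, even locally Lipschitz ones.

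This paper proves the following results.

(a) Every continuous $P_0$-function $F$ has a smoothing $\widetilde F(\mu,x)$ that is jointly smooth for $\mu>0$, has a $P$-matrix as its Jacobian in $x$, and is within $\mu^2$ of $F$ on all of $\mathbb R^n$. No other function has such a smoothing (Theorem 3.1 and Corollary 3.5).

(b) With $\widetilde F$ in place of $F$, the global convergence theorem holds for every continuous $P_0$-function, including nowhere differentiable ones. The residual always tends to zero. The iterates are bounded if $S$ is nonempty and bounded. For the parameter value $s=1$, they are also bounded if $F$ is a $P_*$-function and $S\neq\emptyset$ (Theorem 5.2).

(c) For $s=2$, the superlinear convergence in [1, Theorem 4.5] is retained under the same nonsingularity condition, with $F$ assumed $C^1$ only near the limit point (Theorem 5.4).

The main new ingredient is (a). We compose each component of $F$ with a fine staircase function. Most rows of the Jacobian then vanish, so smoothness and the signs of minors matter only near a discrete family of level sets. We repair these level sets by induction on the number of them that meet at a point.

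Removing singularities one stratum at a time is a familiar pattern in differential topology; compare Munkres [13]. The iteration is that of [1, 3], with the variable exponent of [4]. The convergence proofs adapt arguments from [3, 9, 14, 17]. Our construction of $\widetilde F$ uses compactness and gives no closed formula, so (b) is a convergence theorem and makes no claim about computational cost.

Section 2 collects preliminaries, and Section 3 constructs the smoothing. Section 4 states the algorithm, Section 5 proves its convergence, and Section 6 gives examples.

We write $N=\{1,\dots,n\}$, $X=(0,\infty)\times\mathbb R^n$ and $z=(\mu,x)$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. Distances and the open balls $B(z,\rho)$ refer to the maximum norm. A box is a product of intervals, and $\mathrm{Id}$ is the identity matrix.

## 2. Preliminaries

**Definition 2.1.** A square matrix is a *$P_0$-matrix* if its principal minors are nonnegative, and a *$P$-matrix* if they are positive.

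**Definition 2.2.** A map $F$ is a *$P_0$-function* on a box if, for all distinct $x,y$ in the box, some index $i$ satisfies
$$x_i\ne y_i,\qquad \pi_i:=(x_i-y_i)(F_i(x)-F_i(y))\ge0.$$
It is a *$P$-function* if some $\pi_i$ is always positive. It is a *$P_*$-function* if there is $\kappa\ge0$ such that, for all $x,y$,
$$\sum_i\pi_i\ge-4\kappa\sum_i\max\{\pi_i,0\}.$$

Monotone functions are $P_*$-functions, and $P$-functions are injective.

**Lemma 2.3.**

*(i) The $P$-matrices form an open set. If $M$ is a $P_0$-matrix, $D$ is nonnegative diagonal and $E$ is positive diagonal, then $DM+E$ and $MD+E$ are $P$-matrices.*

*(ii) A $C^1$ map on an open box whose Jacobians are $P$-matrices is a $P$-function. If a $P_0$-function is $C^1$ on an open set, its Jacobians there are $P_0$-matrices.*

*(iii) Let $f$ be a $P_0$-function. Let $h(x)=(h_i(x_i))_i$ and $w(x)=(w_i(x_i))_i$, with each $h_i$ nondecreasing and each $w_i$ strictly increasing. Then $f\circ h+w$ is a $P$-function on every box where it is defined.*

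*Proof.* Part (i) follows from continuity of the minors and their expansion in the diagonal entries of $E$. Part (ii) is due to Gale and Nikaido [15] and Moré and Rheinboldt [16].

For (iii), let $x\ne y$. If $h(x)=h(y)$, take any $i$ with $x_i\ne y_i$. Otherwise take the index given by the $P_0$-property at $h(x)$ and $h(y)$. For this index, $h_i(x_i)-h_i(y_i)$ has the sign of $x_i-y_i$. □

**Lemma 2.4.** *The equation $\phi_\theta(0,a,b)=0$ holds if and only if $a\ge0$, $b\ge0$ and $ab=0$. For $0<\mu\le1$, the function $\phi_\theta$ is smooth and has the following properties.*

*(i) Both $\partial_a\phi_\theta$ and $\partial_b\phi_\theta$ lie in $[\mu/2,4]$.*

*(ii) There is $e\in\mathbb R$ with $|e|\le2|\phi_\theta(\mu,a,b)|$ such that $a+\mu b-e$ and $b+\mu a-e$ are positive and have product at most $\mu^2$.*

*Proof.* Put $A=a+\mu b$ and $B=b+\mu a$. Then
$$\phi_\theta=\psi(A,B):=A+B-R,\qquad R=\sqrt{A^2+B^2-2\theta AB+2\mu^2}.$$
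Thus $\psi=0$ if and only if $A+B\ge0$ and $(1+\theta)AB=\mu^2$. This gives the first assertion.

Let $\mu>0$. Since $R>|A-\theta B|$ and $R>|B-\theta A|$, the partial derivatives $\psi_A$ and $\psi_B$ lie in $(0,2)$. Since $R^2\ge(1-\theta)(A+B)^2/2$,
$$\psi_A+\psi_B=2-(1-\theta)(A+B)/R\ge2-\sqrt2>\tfrac12 .$$
Now (i) follows from $\partial_a\phi_\theta=\psi_A+\mu\psi_B$ and $\partial_b\phi_\theta=\psi_B+\mu\psi_A$. The function $e\mapsto\psi(A-e,B-e)$ has derivative less than $-1/2$, so it has a zero with $|e|\le2|\psi(A,B)|$. This proves (ii). □

## 3. Smoothing of continuous $P_0$-functions

In this section $w(x)=(\tanh x_1,\dots,\tanh x_n)^T$, and $r\in\{1,2,\dots,\infty\}$ is fixed.

**Theorem 3.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be a continuous $P_0$-function. Let $\Omega$ be an open set, possibly empty, on which $F$ is $C^r$. Then there is a $C^r$ map $\widetilde F:X\to\mathbb R^n$ such that:*

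*(i) $\partial_x\widetilde F(\mu,x)$ is a $P$-matrix for all $(\mu,x)\in X$;*

*(ii) $|\widetilde F(\mu,x)-F(x)|\le\mu^2$ for all $(\mu,x)\in X$;*

*(iii) for each compact $C\subset\Omega$ and all sufficiently small $\mu$, we have $\widetilde F(\mu,\cdot)=F+\frac12\mu^2w$ on $C$.*

*In particular, taking $\Omega=\emptyset$, every continuous $P_0$-function has a $C^\infty$ smoothing satisfying (i) and (ii).*

The proof needs some terminology. For $I\subset N$, write $z=(x_I,t)$, where $t$ consists of $\mu$ and the remaining coordinates of $x$. An *$I$-slice* is obtained by fixing $t$. We write $\partial_If_I$ for the Jacobian of $f_I$ with respect to $x_I$.

**Definition 3.2.** Let $f:X\to\mathbb R^n$ be continuous. Its *active set* at $z$ is
$$A_f(z)=\{i\in N:f_i(z)\in\mathbb Z\},$$
and the *depth* of $z$ is the number of elements of $A_f(z)$.

- The map $f$ is *$I$-admissible* on a box if $f_I$ is a $P$-function of $x_I$ on every $I$-slice of the box. It is *admissible* if every $z$ lies in an open box on which $f$ is $A_f(z)$-admissible.
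- The map $f$ is *$I$-regular* on an open set if $f_I$ is $C^r$ there in all variables and $\partial_If_I$ is a $P$-matrix there. A point $z$ is *regular* if $f$ is $A_f(z)$-regular near $z$. The set of points that are not regular is denoted by $\Sigma(f)$.

Both properties are vacuous for $I=\emptyset$, and both pass from $I$ to its subsets. By Lemma 2.3(ii), $I$-regularity on an open box implies $I$-admissibility. Since $A_f(z')\subset A_f(z)$ for $z'$ near $z$, the depth is upper semicontinuous and $\Sigma(f)$ is closed in $X$.

**Lemma 3.3.** *Let $f$ be admissible and let $C\subset X$ be compact. There is $\rho>0$ such that $f$ is $J$-admissible on $B(z,\rho)$ whenever*
$$z\in C,\qquad \operatorname{dist}(f_i(z),\mathbb Z)\le\rho\quad\text{for all }i\in J. \tag{3}$$
*If $C\cap\Sigma(f)=\emptyset$, we can also require that $f$ be $J$-regular on these balls. Moreover, on all these balls together, the derivatives of $f_J$ are then bounded and the matrices $\partial_Jf_J$ stay in a compact set of $P$-matrices.*

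*Proof.* For $y\in C$ choose $\rho_y>0$ with two properties. First, $f$ is $A_f(y)$-admissible on $B(y,3\rho_y)\subset X$, and $A_f(y)$-regular there if $y$ is regular. Second, $\operatorname{dist}(f_i,\mathbb Z)>\rho_y$ on $B(y,\rho_y)$ for all $i\notin A_f(y)$.

Cover $C$ by finitely many balls $B(y,\rho_y)$, and let $\rho$ be the least of their radii. If (3) holds and $z\in B(y,\rho_y)$, then $J\subset A_f(y)$. Also, $B(z,\rho)$ lies in the compact closure of $B(y,2\rho_y)$. All assertions follow. □

The next lemma is the main step.

**Lemma 3.4.** *Let $f$ be admissible, let $K\subset X$ be compact, let $U\subset X$ be an open set containing $K\cap\Sigma(f)$, and let $\varepsilon>0$. There is an admissible $g$ such that $K\cap\Sigma(g)=\emptyset$, $|g-f|<\varepsilon$ on $X$, and $g=f$ outside a compact subset of $U$.*

*Proof.* We prove, by induction on $k$, that the lemma holds for all data for which the points of $K\cap\Sigma(f)$ have depth at most $k$. Points of depth zero are regular, so for $k=0$ we take $g=f$.

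Let $k\ge1$, and let $Z$ be the compact set of points of $K\cap\Sigma(f)$ of depth $k$. We may assume $Z\ne\emptyset$. On $Z$, the active set and the values of the active components are locally constant. Hence $Z$ splits into finitely many disjoint compact pieces on which they are constant.

Steps 1–4 treat one piece $Z_0$, with active set $I$. After subtracting an integer vector from $f$, we may assume that $f_I=0$ on $Z_0$.

*Step 1: a tube around the level set.* Choose $\rho>0$ so small that $f$ is $I$-admissible on $B(y,2\rho)$ for every $y\in Z_0$. We also require that
$$Q=\{z:\operatorname{dist}(z,Z_0)\le\rho\}$$
lie in $U$, be disjoint from the corresponding sets for the other pieces, and satisfy
$$|f_I|<\tfrac12,\qquad f_j\notin\mathbb Z\ \ (j\notin I)\qquad\text{on }Q. \tag{4}$$

Let $W$ be the set of points $z=(x_I,t)$ such that $\operatorname{dist}(z,Z_0)<\rho$ and $f_I(p,t)=0$ for some $p$ with $|p-x_I|<\rho$. On each ball $B(y,2\rho)$ with $y\in Z_0$, the map $(x_I,t)\mapsto(f_I(x_I,t),t)$ is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set. Consequently $W$ is open, $p=p(z)$ is unique, and $p$ is locally a continuous function of $t$ alone. Put
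$$u(z)=x_I-p(z),\qquad \pi(z)=(p(z),t).$$
On $W$, the map $f_I$ vanishes exactly where $u$ does.

Consider the compact set
$$\Gamma=\{y:\operatorname{dist}(y,Z_0)\le\rho/2,\ f_I(y)=0\}.$$
Every point of $(\Gamma\cap K)\setminus Z_0$ has active set $I$ and is regular. By compactness, there is $a\in(0,\rho/12)$ such that
$$y\in\Gamma,\ \ \operatorname{dist}(y,Z_0)\ge\rho/4,\ \ \operatorname{dist}(y,K)\le a\quad\Longrightarrow\quad f\text{ is }I\text{-regular on }B(y,a). \tag{5}$$
Define the tube
$$T=\{y+(v,0):y\in\Gamma,\ v\in\mathbb R^I,\ |v|\le6a\}.$$
It is a compact subset of $W$ containing $Z_0$. At its point $y+(v,0)$ we have $\pi=y$ and $u=v$.

*Step 2: making a shell regular.* Let $C=\{z\in T:|u(z)|\ge2a\}$. Choose an open set $U_1\supset C$ whose closure is a compact subset of $\{z\in W:|u(z)|>a\}$. There is $m$ with $0<m<\min\{1/2,\varepsilon/2\}$ such that
$$|f_I|>m\ \text{ on }\overline{U_1}\cup\{z\in T:|u(z)|\ge a/2\},\qquad \operatorname{dist}(f_j,\mathbb Z)>m\ \text{ on }Q\ \ (j\notin I). \tag{6}$$

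By (4), all points of $C$ have depth at most $k-1$. The induction hypothesis gives an admissible $\hat f$ such that $C\cap\Sigma(\hat f)=\emptyset$, $|\hat f-f|<m/2$, and $\hat f=f$ outside a compact subset of $U_1$. Let $\rho_1$ be a constant of Lemma 3.3 for $\hat f$ that works for both $T$ and $C$.

*Step 3: inserting a linear core.* Choose smooth functions $\zeta_0$ on $X$ and $\alpha_1,\alpha_2$ on $\mathbb R^I$, with values in $[0,1]$, such that:

- $\zeta_0=1$ where $\operatorname{dist}(\cdot,Z_0)\le\rho/4$, and $\zeta_0=0$ where $\operatorname{dist}(\cdot,Z_0)\ge\rho/2$;
- $\alpha_1(v)=1$ for $|v|\le3a$, and $\alpha_1(v)=0$ for $|v|\ge4a$;
- $\alpha_2(v)=1$ for $|v|\le5a$, and $\alpha_2(v)=0$ for $|v|\ge6a$.

Put $\zeta=\zeta_0\circ\pi$. Choose a smooth $\omega:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and satisfies $0\le\omega'\le1$.

Let $\nu>0$ and $0<\eta<\min\{a/4,\rho_1/2\}$, and put $\omega_\eta(v)=(\eta\,\omega(v_i/\eta))_{i\in I}$. Mollifying $p$ gives a smooth map $\tilde p$ near $T$ with $\partial\tilde p/\partial x_I=0$ and $|\tilde p-p|<\eta$. Near $T$ define
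$$h(z)=\big(x_I-\zeta\alpha_1(u)\omega_\eta(u),\ t\big),\qquad g_I(z)=\hat f_I(h(z))+\nu\zeta\alpha_2(u)\big(x_I-\tilde p(z)\big). \tag{7}$$
Set $g_I=\hat f_I$ outside $T$, and $g_j=\hat f_j$ everywhere for $j\notin I$.

The definitions agree, because $\zeta\alpha_1(u)=\zeta\alpha_2(u)=0$ on $W\setminus T$. Thus $g$ is continuous, and $g\to\hat f$ uniformly as $\nu,\eta\to0$. We take $\nu$ and $\eta$ so small that
$$|g-\hat f|<\min\{\rho_1,m/2\}.$$
Then $|g-f|<m$, and (6) gives $A_g(z)\subset I$ on $Q$.

We claim that $g$ is admissible if first $\nu$, and then $\eta$, is chosen sufficiently small. Only points $z\in T$ need checking. Let $J=A_g(z)$. Condition (3) holds for $\hat f$, $J$ and $\rho_1$, and $h$ maps a small box around $z$ into $B(z,\rho_1)$. On a small enough box, $p$, $\tilde p$ and $\zeta$ depend only on $t$.

*Case 1: $|u(z)|<2a$.* Near $z$ we have $\alpha_1(u)=\alpha_2(u)=1$. For fixed $t$, each $h_i$ with $i\in I$ is therefore a nondecreasing function of $x_i$ alone. On a $J$-slice with $\zeta>0$, the map $g_J$ is a $P$-function by Lemma 2.3(iii). On a $J$-slice with $\zeta=0$, it equals the $P$-function $\hat f_J$.

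*Case 2: $5a\le|u(z)|\le6a$.* Here $z\in C$, and $\alpha_1(u)=0$ near $z$. Hence
$$\partial_Jg_J(z)=\partial_J\hat f_J(z)+O(\nu),$$
uniformly in $z$ and $\eta$. By Lemma 3.3, we can fix $\nu$ so small that all these matrices are $P$-matrices.

*Case 3: $2a\le|u(z)|<5a$.* Here $z\in C$, and $\alpha_2(u)=1$ near $z$. Differentiating (7) gives
$$\partial_Jg_J(z)=MD+\nu\zeta\,\mathrm{Id}+O(\eta),$$
where
$$M=\partial_J\hat f_J(h(z)),\qquad D=\operatorname{diag}\big(1-\zeta\alpha_1(u)\omega'(u_i/\eta)\big)_{i\in J}.$$
The error comes from the derivative of $\alpha_1$. It is uniformly $O(\eta)$, because $|\omega_\eta|\le2\eta$ and the derivatives of $\hat f_J$ are bounded.

The matrix $M$ ranges in a compact set of $P$-matrices, $\zeta$ lies in $[0,1]$, and the diagonal entries of $D$ lie in $[1-\zeta,1]$. For all such data, $MD+\nu\zeta\,\mathrm{Id}$ is a $P$-matrix. Indeed, it equals $M$ if $\zeta=0$, and Lemma 2.3(i) applies if $\zeta>0$. These matrices form a compact set independent of $\eta$. We can therefore fix $\eta$ so small that $\partial_Jg_J(z)$ is always a $P$-matrix.

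In Cases 2 and 3, the partial Jacobian $\partial_Jg_J$ exists near $z$ and is continuous in all variables. By Lemma 2.3(ii), $g$ is $J$-admissible on a box around $z$. This proves the claim.

*Step 4: the deepest points are now regular.* Let $z\in K\cap(T\cup\overline{U_1})$ have depth at least $k$ for $g$. Then $A_g(z)=I$. Since $|g_I(z)|<1$, we have $g_I(z)=0$. By (6), $z\in T$ and $|u(z)|<a/2$.

Put $y=\pi(z)$. The map $h$ sends the slice $V=\{y+(v,0):|v|<a/2\}$ into $\{y+(v,0):|v|<a\}$, and $\hat f=f$ near the latter set.

Suppose first that $\operatorname{dist}(y,Z_0)<\rho/4$. Then $\zeta=1$ near $V$. By Lemma 2.3(iii), $g_I$ is a $P$-function on $V$, so $z$ is its only zero there. At points near $V$ with $|u|<\eta$ we have $h=\pi$, and hence
$$g_I=\nu(x_I-\tilde p).$$
Since $|\tilde p-p|<\eta$, the zero $z$ is the point of $V$ with $x_I=\tilde p$, and this formula holds near $z$. Thus $z$ is regular for $g$.

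Suppose next that $\operatorname{dist}(y,Z_0)\ge\rho/4$. By (5), $f$ is $I$-regular on $B(y,a)$. The implicit function theorem shows that $p$ is $C^r$ near $z$, and therefore so are $\zeta$, $h$ and $g_I$. Moreover,
$$\partial_Ig_I(z)=\partial_If_I(h(z))D+\nu\zeta\,\mathrm{Id},$$
with $D$ as in Case 3. This is a $P$-matrix, so $z$ is again regular for $g$.

*Step 5: conclusion.* Carry out Steps 1–4 for every piece of $Z$. The modifications have disjoint compact supports. Together they give an admissible $g$ with $|g-f|<\varepsilon/2$.

This map equals $f$ outside the union of the sets $T\cup\overline{U_1}$, which is a compact subset of $U$ containing $Z$. By Step 4, the points of $K\cap\Sigma(g)$ inside this union have depth at most $k-1$. Those outside it belong to $(K\cap\Sigma(f))\setminus Z$.

Hence $K\cap\Sigma(g)$ lies in $U$ and consists of points of depth at most $k-1$. A second application of the induction hypothesis, to $g$, $K$, $U$ and $\varepsilon/2$, completes the proof. □

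*Proof of Theorem 3.1.*

*Step 1: the spacing of the levels.* Let
$$L=\{(\mu,x)\in X:|x|\le2/\mu,\ \operatorname{dist}(x,\mathbb R^n\setminus\Omega)\ge\mu/2\}.$$
Choose a smooth $\lambda:X\to[0,1]$, supported in the interior of $L$, that equals $1$ where $|x|\le1/\mu$ and $\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\ge\mu$. If $\Omega=\emptyset$, then $L=\emptyset$ and $\lambda=0$.

For $z\in L$ and any diagonal matrix $\Lambda$ with entries in $[0,1]$,
$$\Lambda F'(x)+\tfrac14\mu^2w'(x) \tag{8}$$
is a $P$-matrix by Lemma 2.3. These matrices form a compact set when $\mu$ is restricted to a compact subinterval of $(0,\infty)$. Hence there is a smooth function $\ell$, with $0<\ell(\mu)\le\mu^2/4$, such that (8) remains a $P$-matrix when each entry is changed by at most
$$\ell(\mu)\big(1+2|\nabla_x\lambda(z)|\big). \tag{9}$$
Define
$$f(z)=\frac{F(x)+\frac14\mu^2w(x)}{\ell(\mu)}.$$
By Lemma 2.3, $f$ is admissible and every point of $L$ is regular.

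*Step 2: removing all singular points.* Let $\emptyset=K_0\subset K_1\subset\cdots$ be compact sets whose interiors cover $X$, and put $f^0=f$. Obtain $f^j$ from $f^{j-1}$ by Lemma 3.4, with
$$K=K_j,\qquad U=X\setminus(K_{j-1}\cup L),\qquad\varepsilon=2^{-j}.$$
This is allowed because $f^{j-1}$ is regular on $K_{j-1}$ and equals $f$ near $L$. The sequence is eventually constant on each compact set. Its limit $g$ satisfies $\Sigma(g)=\emptyset$, $|g-f|\le1$, and $g=f$ on $L$.

*Step 3: the staircase.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,-1]$ and $\vartheta=1$ on $[1,\infty)$. For $0<\tau<1/2$ put
$$\chi(\tau,y)=m-\tfrac12+\vartheta\Big(\frac{y-m}{\tau}\Big)\qquad\text{if }m\in\mathbb Z,\ |y-m|\le\tfrac12 .$$
This is a well-defined smooth function, and it is locally constant where $\operatorname{dist}(y,\mathbb Z)>\tau$. It satisfies
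$$|\chi(\tau,y)-y|\le1,\qquad|\partial_\tau\chi|\le\partial_y\chi. \tag{10}$$

Take a locally finite smooth partition of unity $(\varphi_j)_{j\ge1}$ on $X$, with compact supports $C_j$. Let $\rho_j<1/2$ be a constant of Lemma 3.3 for $g$ and $C_j$. Decrease it so that the $P$-matrices in that lemma remain $P$-matrices when their entries are changed by at most $\rho_j$. Choose $c_j>0$ with
$$c_j\max_X(\varphi_j+|\nabla\varphi_j|)\le2^{-j}\min\{\rho_l:C_l\cap C_j\ne\emptyset\}.$$
Then $\tau=\sum_jc_j\varphi_j$ is smooth and positive, and $\tau\le\rho_j$ and $|\nabla\tau|\le\rho_j$ on $C_j$. Define
$$G_i(z)=\chi(\tau(z),g_i(z)),\qquad i\in N.$$
By (10), $|G-f|\le2$.

Fix $z\in C_j$, and let $J=\{i:\operatorname{dist}(g_i(z),\mathbb Z)\le\tau(z)\}$. For $i\notin J$, the function $G_i$ is constant near $z$. By Lemma 3.3, $g$ is $J$-regular near $z$. Hence $G$ is $C^r$ near $z$. For $i\in J$, (10) gives
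$$\nabla_xG_i=\partial_y\chi\,\big(\nabla_xg_i+\xi_i\nabla_x\tau\big)\qquad\text{for some }|\xi_i|\le1.$$
Thus $\partial_JG_J(z)$ is a nonnegative diagonal matrix times a $P$-matrix. The rows of $\partial_xG(z)$ outside $J$ vanish. Therefore $\partial_xG(z)$ is a $P_0$-matrix.

*Step 4: the smoothing.* Define the $C^r$ map
$$\widetilde F=\ell\,[\lambda f+(1-\lambda)G]+\tfrac14\mu^2w .$$
We have $|\widetilde F-F|\le2\ell+\mu^2/2\le\mu^2$, which is (ii). Where $\lambda=1$ we have $\widetilde F=F+\mu^2w/2$, which gives (iii). Outside the support of $\lambda$, (i) follows from Step 3 and Lemma 2.3(i).

In the interior of $L$ we have $g=f$. Put $d_i=\lambda+(1-\lambda)\partial_y\chi(\tau,f_i)\ge0$. Then
$$\frac{\nabla_x\widetilde F_i}{1+d_i}=\frac{d_i}{1+d_i}\nabla F_i+\tfrac14\mu^2\nabla w_i+\frac{\ell}{1+d_i}\Big[(1-\lambda)\,\partial_\tau\chi\,\nabla_x\tau+(f_i-G_i)\nabla_x\lambda\Big].$$
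The first two terms are the rows of a matrix of the form (8). By (10), the last term is bounded by (9). Hence the rows on the left form a $P$-matrix, and multiplying them by the positive numbers $1+d_i$ proves (i). □

**Corollary 3.5.** *A map $F:\mathbb R^n\to\mathbb R^n$ is a continuous $P_0$-function if and only if it is a uniform limit of $C^\infty$ maps whose Jacobians are everywhere $P$-matrices.*

*Proof.* Necessity is Theorem 3.1. Conversely, the limit is continuous, and the approximating maps are $P$-functions by Lemma 2.3(ii). For fixed $x\neq y$, one index in Definition 2.2 works for infinitely many of them. Passing to the limit gives the $P_0$-property. □

## 4. Algorithm

From now on, $F$ is a continuous $P_0$-function. We take $\widetilde F$ from Theorem 3.1, with $r=1$ and with $\Omega$ the largest open set on which $F$ is $C^1$. Put $\widetilde F(0,x)=F(x)$ and
$$H(z)=\begin{pmatrix}\mu\\ \Phi(z)\end{pmatrix},\qquad \Phi_i(z)=\phi_\theta\big(\mu,x_i,\widetilde F_i(\mu,x)\big),\quad i\in N. \tag{11}$$
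As in [3], the first component is $\mu$, where [1] uses $e^\mu-1$. The map $H$ is continuous for $\mu\ge0$ and $C^1$ on $X$. By Lemma 2.4, $H(z)=0$ if and only if $\mu=0$ and $x\in S$.

**Algorithm 4.1.** (Smoothing Newton algorithm)

**S0.** Choose $\delta,\sigma,\gamma\in(0,1)$, $\bar\mu\in(0,1]$, $s\in\{1,2\}$ and $x^0\in\mathbb R^n$. Put $\bar z=(\bar\mu,0)$, $z^0=(\bar\mu,x^0)$ and $k=0$.

**S1.** With $\beta_k=\gamma\min\{1,\|H(z^k)\|^s\}$, solve
$$H(z^k)+H'(z^k)\Delta z^k=\beta_k\bar z. \tag{12}$$

**S2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\alpha\Delta z^k)\|\le[1-\sigma(1-\gamma\bar\mu)\alpha]\,\|H(z^k)\|. \tag{13}$$

**S3.** Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to S1.

**Theorem 4.2.** *For every continuous $P_0$-function $F$, Algorithm 4.1 generates an infinite sequence with $0<\beta_k\bar\mu\le\mu_k\le\bar\mu$.*

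*Proof.* The inequalities hold for $k=0$. Suppose that they hold for $k$. By Lemma 2.4(i),
$$\partial_x\Phi(z^k)=D_1+D_2\,\partial_x\widetilde F(z^k)$$
with positive diagonal matrices $D_1$ and $D_2$. This is a $P$-matrix, so (12) has a unique solution.

For $\alpha\in[0,1]$, the first row of (12) gives
$$\mu_k+\alpha\Delta\mu_k=(1-\alpha)\mu_k+\alpha\beta_k\bar\mu\in[\beta_k\bar\mu,\mu_k].$$
Since $\beta_k\le\gamma\|H(z^k)\|$,
$$\|H(z^k+\alpha\Delta z^k)\|\le[1-(1-\gamma\bar\mu)\alpha]\,\|H(z^k)\|+o(\alpha). \tag{14}$$
Thus S2 terminates. Finally, $0<\|H(z^{k+1})\|\le\|H(z^k)\|$, and so $0<\beta_{k+1}\bar\mu\le\beta_k\bar\mu\le\mu_{k+1}\le\bar\mu$. □

## 5. Convergence of Algorithm 4.1

We start with a standard coercivity argument; compare [17] and [1, Lemma 4.3].

**Lemma 5.1.** *If $0<\mu_*\le\mu_k\le1$ and $\|x^k\|\to\infty$, then $\{\Phi(\mu_k,x^k)\}$ is unbounded. For each $\mu\in(0,1]$, the map $\Phi(\mu,\cdot)$ is a homeomorphism of $\mathbb R^n$ onto itself.*

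*Proof.* The map $\widetilde F(\mu,\cdot)$ is a $P$-function. By Lemma 2.4(i), for any $x\ne y$ there is an index $i$ with
$$x_i\ne y_i,\qquad|\Phi_i(\mu,x)-\Phi_i(\mu,y)|\ge\tfrac\mu2|x_i-y_i|. \tag{15}$$

Pass to a subsequence along which each $|x_i^k|$ is bounded or tends to infinity. Obtain $y^k$ from $x^k$ by replacing the coordinates of the second kind by zero. Then $\Phi(\mu_k,y^k)$ is bounded, and (15) shows that $\Phi(\mu_k,x^k)$ is unbounded.

Thus $\Phi(\mu,\cdot)$ is continuous, proper and, by (15), injective. Its range is closed, and the map is open by invariance of domain. This proves the second assertion. □

**Theorem 5.2.** *Let $F$ be a continuous $P_0$-function, and let $\{z^k\}$ be generated by Algorithm 4.1 from any starting point.*

*(i) $H(z^k)\to0$, and every accumulation point of $\{x^k\}$ solves (1). In particular, $\|x^k\|\to\infty$ if $S=\emptyset$.*

*(ii) If $S$ is nonempty and bounded, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$.*

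*(iii) If $F$ is a $P_*$-function and $s=1$, then $\{x^k\}$ is bounded if and only if $S\ne\emptyset$.*

*Proof.* (i) Suppose that the decreasing sequence $\|H(z^k)\|$ has a positive limit. By Theorem 4.2, $\mu_k$ is bounded away from zero. By Lemma 5.1, $\{z^k\}$ has an accumulation point $z^*\in X$.

Near $z^*$, the derivative $H'$ is uniformly continuous and has a bounded inverse. Hence the remainder in (14) is uniform over the iterates near $z^*$, and their step sizes are bounded away from zero. By (13), $\|H(z^k)\|$ then decreases infinitely often by a fixed factor. This is a contradiction, so $H(z^k)\to0$. The other assertions follow from the continuity of $H$.

(ii) Fix $\varepsilon>0$, and put
$$O=\{x:\operatorname{dist}(x,S)<\varepsilon\},\qquad m=\min_{x\in\partial O}\|\Phi(0,x)\|>0.$$
For small $\mu>0$ we have $\|\Phi(\mu,\cdot)-\Phi(0,\cdot)\|<m/2$ on $\overline O$. The set
$$\{x:\|\Phi(\mu,x)\|<m/2\}$$
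then contains $S$ and misses $\partial O$. It is connected by Lemma 5.1, so it lies in $O$. By (i), $x^k\in O$ for all large $k$.

(iii) Necessity follows from (i). The proof of sufficiency is modelled on boundedness arguments for regularized paths; see Zhao and Li [14].

Let $x^*\in S$ and $y^*=F(x^*)$. For large $k$, write $\mu=\mu_k$, $x=x^k$ and $y=F(x)$. Since $s=1$, Theorem 4.2 gives $\|H(z^k)\|\le\mu/(\gamma\bar\mu)$. By Theorem 3.1(ii) and Lemma 2.4(i),
$$|\phi_\theta(\mu,x_i,y_i)|\le|\Phi_i(z^k)|+4\mu^2\le c\mu,$$
with $c$ independent of $k$. Lemma 2.4(ii) gives numbers $e_i$ with $|e_i|\le2c\mu$ such that
$$p_i=x_i+\mu y_i-e_i>0,\qquad q_i=y_i+\mu x_i-e_i>0,\qquad p_iq_i\le\mu^2.$$
As $x^*,y^*\ge0$ and $x_i^*y_i^*=0$, we obtain $(p_i-x_i^*)(q_i-y_i^*)\le\mu^2$.

Put $\xi=x-x^*$ and $\eta=y-y^*$. The last inequality reads
$$(\xi_i+\mu\eta_i+\mu a_i)(\eta_i+\mu\xi_i+\mu b_i)\le\mu^2,$$
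where $a_i=y_i^*-e_i/\mu$ and $b_i=x_i^*-e_i/\mu$ are bounded independently of $k$. Expanding and dividing by $\mu$ gives
$$\begin{aligned}\frac{1+\mu^2}{\mu}\,\xi_i\eta_i&\le-\xi_i^2-\eta_i^2-(b_i+\mu a_i)\xi_i-(a_i+\mu b_i)\eta_i+\mu(1-a_ib_i)\\&\le C-\tfrac12(\xi_i^2+\eta_i^2),\end{aligned}$$
with $C>0$ independent of $k$.

Each left-hand side is at most $C$, so the $P_*$-property shows that their sum is at least $-4\kappa nC$. Summing over $i$ yields $\|x^k-x^*\|^2\le2nC(1+4\kappa)$. □

**Remark 5.3.** Suppose that $F$ is defined, continuous and $P_0$ only on $\mathbb R^n_+$. The argument of Lemma 2.3(iii) shows that $x\mapsto F(\max\{x,0\})$ is a continuous $P_0$-function on $\mathbb R^n$. It defines the same NCP, so parts (i) and (ii) also cover this case.

For the local result, let $H_0$ be the map (11) with $F(x)$ in place of $\widetilde F(\mu,x)$, defined for all real $\mu$. At a point $(0,x^*)$ with $x^*\in\Omega$, its Clarke generalized Jacobian $\partial H_0$ is that of the map used in [1].

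**Theorem 5.4.** *Let $F$ be a continuous $P_0$-function, let $s=2$, and let $z^*=(0,x^*)$ be an accumulation point of $\{z^k\}$. Suppose that $F$ is $C^1$ near $x^*$ and that all matrices in $\partial H_0(z^*)$ are nonsingular. Then $\alpha_k=1$ for large $k$, and $z^k\to z^*$ Q-superlinearly. The convergence is Q-quadratic if $F'$ is Lipschitz continuous near $x^*$.*

*Proof.* Let $z\in X$ be near $z^*$. By Theorem 3.1(iii), $\widetilde F=F+\mu^2w/2$ there. The square root in (2) is the Euclidean norm of a polynomial map and is at least $\sqrt2\mu$. Hence the Hessian of $\phi_\theta$ is $O(1/\mu)$ on bounded sets. It follows that
$$H(z)-H_0(z)=O(\mu^2),\qquad H'(z)-H_0'(z)=O(\mu).$$
By upper semicontinuity of $\partial H_0$, the inverses $H'(z)^{-1}$ are bounded near $z^*$.

Compositions of semismooth maps are semismooth, and the same holds for strongly semismooth maps [7], [2, Section 7.4]. So $H_0$ is semismooth at $z^*$, and strongly semismooth if $F'$ is Lipschitz near $x^*$. Therefore
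$$H(z)-H'(z)(z-z^*)=o(\|z-z^*\|),$$
with $O(\|z-z^*\|^2)$ in the second case. In particular, $\|H(z)\|$ is bounded above and below by positive multiples of $\|z-z^*\|$.

For $z^k$ near $z^*$ we thus have $\beta_k=O(\|z^k-z^*\|^2)$, and (12) gives
$$z^k+\Delta z^k-z^*=o(\|z^k-z^*\|),$$
again with a quadratic bound in the second case. Hence $\|H(z^k+\Delta z^k)\|=o(\|H(z^k)\|)$. Once $z^k$ is close enough to $z^*$, the unit step satisfies (13) and at least halves the distance to $z^*$. Induction completes the proof. □

## 6. Examples

The following examples are analytical; we report no numerical experiments.

**Example 6.1** (Boundedness needs a hypothesis). The constant map $F\equiv(-1,\dots,-1)^T$ is a smooth monotone function with $S=\emptyset$. No bounded sequence can have all its accumulation points in $S$, so [1, Theorem 4.4] fails as stated. Its proof uses coercivity for a fixed $\mu>0$, which is not uniform as $\mu_k\to0$.

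**Example 6.2** (Convolution cannot replace Theorem 3.1). On $\mathbb R^2$ let
$$v(x)=\min\{x_1-1,0\}+\max\{x_2-1,0\},\qquad F(x)=\big(\max\{v(x),0\},\ \min\{v(x),0\}\big)^T.$$
If $v(x)=v(y)$, then $F(x)=F(y)$. If $v(x)>v(y)$, then $F(x)\ge F(y)$ and $x_i>y_i$ for some $i$. So $F$ is a piecewise linear $P_0$-function.

Let $F^\mu$ be its convolution with any smooth radial probability density supported in the disc of radius $\mu$. Averaging $F'$ over the sectors at $(1,1)$ gives
$$(F^\mu)'(1,1)=M:=\frac18\begin{pmatrix}1&3\\3&1\end{pmatrix},\qquad\det M=-\frac18 .$$
Hence no $F^\mu$ is a $P_0$-function.

Suppose that $F^\mu$ is used in (11). At $x=(1,1)$, the matrix $\partial_x\Phi$ tends to $(1+\theta)M$ as $\mu\to0$. At $x=(3,-1)$, it is positive diagonal for $\mu\le1$. Its determinant therefore changes sign, and for every small $\mu$ the Newton matrix is singular at some point.

**Example 6.3** (Problems covered by Theorem 5.2). Let $M$ be a $P_0$-matrix, let $q\in\mathbb R^n$, and let $h_1,\dots,h_n$ be continuous and nondecreasing. By Lemma 2.3(iii),
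$$F(x)=M\big(h_1(x_1),\dots,h_n(x_n)\big)^T+x+q$$
is a $P$-function. One may take $h_i(t)=\sqrt{\max\{t,0\}}$, or the Cantor function.

Likewise, if $g:\mathbb R\to\mathbb R$ is continuous and nowhere differentiable, then $F(x)=(x_1+g(x_2),\,x_2)^T+q$ is a $P$-function that has a Jacobian at no point.

An NCP with a $P$-function has at most one solution. Whenever one of these problems is solvable, Theorem 5.2(ii) shows that the whole sequence $\{x^k\}$ converges to its solution.

## References

1. J. Zhu, B. Hao, A smoothing Newton method for NCP based on a new class of smoothing functions, J. Appl. Math. & Informatics 32 (2014) 211–225.
2. F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.
3. L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program. 87 (2000) 1–35.
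4. D. Sun, A regularization Newton method for solving nonlinear complementarity problems, Appl. Math. Optim. 40 (1999) 315–339.
5. Z.H. Huang, J. Han, Z. Chen, Predictor-corrector smoothing Newton method, based on a new smoothing function, for solving the nonlinear complementarity problem with a $P_0$ function, J. Optim. Theory Appl. 117 (2003) 39–68.
6. Z.H. Huang, L. Qi, D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, Math. Program. 99 (2004) 423–441.
7. A. Fischer, Solution of monotone complementarity problems with locally Lipschitzian functions, Math. Program. 76 (1997) 513–532.
8. M.S. Gowda, M.A. Tawhid, Existence and limiting behavior of trajectories associated with $P_0$-equations, Comput. Optim. Appl. 12 (1999) 229–251.
9. G. Ravindran, M.S. Gowda, Regularization of $P_0$-functions in box variational inequality problems, SIAM J. Optim. 11 (2000) 748–760.
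10. S.C. Billups, L.T. Watson, A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems, SIAM J. Optim. 12 (2002) 606–626.
11. E.L. Allgower, K. Georg, Numerical Continuation Methods: An Introduction, Springer, Berlin, 1990.
12. L. Qi, D. Sun, A survey of some nonsmooth equations and smoothing Newton methods, in: Progress in Optimization, Kluwer, Dordrecht, 1999, 121–146.
13. J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, Ann. of Math. 72 (1960) 521–554.
14. Y.B. Zhao, D. Li, On a new homotopy continuation trajectory for nonlinear complementarity problems, Math. Oper. Res. 26 (2001) 119–146.
15. D. Gale, H. Nikaido, The Jacobian matrix and global univalence of mappings, Math. Ann. 159 (1965) 81–93.
16. J. Moré, W. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45–68.
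17. F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999) 1150–1161.
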